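# Sharp Rates for 1-bit Compressive Sensing of Arbitrary Signals with Partial Gaussian Circulant Matrices and Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a unit vector in $\mathbb R^n$, lying in the range of a Lipschitz generative model with $k$ inputs, from $m$ noisy 1-bit measurements taken with a randomly signed partial Gaussian circulant matrix. The existing guarantee requires an $\ell_\infty$ bound on the signal that forces $mk=O(\sqrt n)$. We remove this assumption. Under polylogarithmic oversampling, the worst-case squared error of the correlation decoder at confidence $1-\nu$ exceeds the i.i.d. Gaussian rate by a factor of order exactly $\log\log n+\log(1/\nu)$. A least squares decoder avoids the $\log\log n$ term for every signal. We also prove uniform recovery at the Gaussian rate under an $\ell_\infty$ bound that is the square root of the earlier one.

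## I. Introduction

Compressive sensing (CS) uses prior information to reconstruct a vector from few measurements. One useful prior is that the vector lies in the range of a generative model [2]. In 1-bit CS, only the signs of the measurements are recorded, and some of them may be corrupted.

Let the model be $L$-Lipschitz on a $k$-dimensional ball of radius $r$, and let $H=k\log(n+Lr)$. With an i.i.d. Gaussian matrix, $m$ measurements give error $O(\sqrt{H/m})$. Partial circulant matrices can be applied in time $O(n\log n)$, but their rows are dependent. We ask how much accuracy this dependence costs.

### A. Related Work

The correlation decoder and the use of least squares for nonlinear observations were analyzed by Plan and Vershynin [3], [4]. Guarantees for generative priors appear in [5], [6], and recent uniform guarantees for discontinuous observations in [7]. These works use independent rows.

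The closest result is Theorem 1 of Liu, Ghosh, Han and Scarlett [1], whose model we adopt. It states the Gaussian rate for a fixed signal with $\|x^*\|_\infty=O(1/(mH))$. Every unit vector has $\|x^*\|_\infty\ge n^{-1/2}$, so this requires $mH=O(\sqrt n)$, even after Hadamard preprocessing. The authors ask for a weaker $\ell_\infty$ assumption, for general scalings of $k$, and for uniform recovery.

Other circulant results concern sparse vectors with sparsity below about $\sqrt n$ [8], or use random thresholds and lose powers of $\log n$ [9], [10]. For circulant binary embeddings, the $\ell_\infty$ assumption of [11] was removed from the variance bounds in [12].

Several of our tools come from earlier work. Barber and Kolar [13] split independent noise from a well-conditioned Gaussian vector to show that its signs are sub-Gaussian; see also [14]. We combine that idea with the paving theorems of [17], [18] and with arguments for the Hanson–Wright inequality [15], [16]. Our use of Maurey's sampling argument follows the restricted isometry literature [19].

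### B. Contribution

- We bound the error of the correlation decoder for every signal and every $m\le n$ (Theorem 1).
- We prove a matching lower bound for this decoder under polylogarithmic oversampling (Theorem 2).
- We show that least squares attains the Gaussian rate for every signal at any fixed confidence level (Theorem 3).
- We prove uniform recovery at the Gaussian rate for signals with $\|x^*\|_\infty=O((mH)^{-1/2})$ (Theorem 4).

### C. Notation

We write $[n]=\{0,\dots,n-1\}$ and take indices modulo $n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$. The Fourier transform is $(Fu)_\omega=\sum_j u_je^{-2\pi\mathrm ij\omega/n}$, and $D_u$ is the diagonal matrix with diagonal $u$. Scalar functions act on vectors entrywise, and $Z$ is a standard normal variable.

The constants $c,C$, and those hidden in $\lesssim$, are absolute. We assume throughout that $n$ exceeds an absolute constant.

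## II. Problem Setup

- The signal $x^*$ lies in $\mathcal K=G(B_2^k(r))$, where $G:B_2^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz. We fix any $H\ge k\log(n+Lr)$. In the notation of [1], with $\delta\le1$ and $Lr\ge\delta n$, one may take $H=k\log(2Lr/\delta)$.

- The sensing matrix is $A=R_\Omega C_gD_\xi$. Here $g\sim\mathcal N(0,I_n)$, $C_g(i,j)=g_{j-i}$, $\xi$ is an independent Rademacher vector, and $R_\Omega$ selects any fixed set $\Omega$ of $m$ rows.

- The observations are $b_i=\theta_i((Ax^*)_i)$. The $\theta_i$ are i.i.d. copies, independent of $A$, of a random function $\theta(s)=\tau\operatorname{sign}(s+e)$ with $\tau\in\{\pm1\}$. We assume only that
$$\mathbb E\theta(Z)=0,\qquad \lambda:=\mathbb E[\theta(Z)Z]>0 .$$
This covers all the noise models of [1]. Note that $\lambda\le1$.

- The decoder receives any $\tilde b$ with $\|\tilde b-b\|\le\varsigma\sqrt m$, possibly chosen with knowledge of $A$ and $b$.

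- We consider arbitrary global optimizers of the correlation and least squares objectives:
$$\hat x\in\arg\max_{x\in\mathcal K}\langle\tilde b,Ax\rangle,\qquad \check x\in\arg\min_{x\in\mathcal K}\|\tilde b-\lambda Ax\| .$$

## III. Main Results

For $\nu\in[1/n,1/2]$, define
$$\ell=\log\frac{\log n}{\nu},\qquad \Gamma_1=\min\{\ell,\ 1+m\|x^*\|_\infty^2\log n\},\qquad \Gamma_2=\min\Big\{\ell,\ 1+\frac{H\log^4n}{m}\Big\}.$$
Let $S=\log^2H\,\log^2n$. This is the oversampling factor used in [1] for adversarial noise. Our central estimate is the following.

**Lemma 1.** *Fix a unit vector $x^*$ and a set $\mathcal T$ of at most $e^{8H}$ unit vectors. Each of the following holds with probability at least $1-\nu/2$.*

*(a) $\displaystyle\max_{v\in\mathcal T}\Big|\tfrac1m\langle b,Av\rangle-\lambda\langle x^*,v\rangle\Big|\lesssim\sqrt{\Gamma_1\Gamma_2H/m}$.*

*(b) If $m\ge H\log^6n$, then $\displaystyle\max_{v\in\mathcal T}\tfrac1m|\langle b-\lambda Ax^*,Av\rangle|\lesssim\sqrt{H\log(1/\nu)/m}$.*

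**Theorem 1.** *Fix any $x^*\in\mathcal K$ and $m\le n$. If $\varsigma>0$, assume $m\ge CHS$. With probability at least $1-\nu$,*
$$\|\hat x-x^*\|\le\frac C\lambda\left(\sqrt{\frac{\Gamma_1\Gamma_2H}{m}}+\varsigma\right).$$

At constant confidence and with $\varsigma=0$, accuracy $\epsilon$ therefore follows from $O(\lambda^{-2}\epsilon^{-2}H(\log\log n)^2)$ measurements, whatever the signal. In particular, $k$ may be nearly linear in $n$.

When $m\ge H\log^4n$, we have $\Gamma_1\Gamma_2\le2\ell$. This factor cannot be improved.

**Theorem 2.** *Let $\Omega=[m]$, $\theta=\operatorname{sign}$, $\varsigma=0$, $r=1$, $L=n^6$ and $H=k\log(n+L)$. Suppose that $k\ge2$ and $H\log^4n\le m\le n^{9/10}/k$. There is an $L$-Lipschitz model $G$ with the following properties.*

*(a) There is $x^*\in\mathcal K$ such that, for every $\nu\in[1/n,1/10]$, with probability at least $\nu$ every maximizer satisfies $\|\hat x-x^*\|\ge c\sqrt{\ell H/m}$.*

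*(b) With probability at least $1/2$, there is $x^*\in\mathcal K$ for which every maximizer satisfies $\|\hat x-x^*\|\ge c\sqrt{H\log n/m}$.*

The double logarithm disappears if the decoder is changed.

**Theorem 3.** *Fix any $x^*\in\mathcal K$, and let $H\log^6n\le m\le n$. With probability at least $1-\nu$,*
$$\|\check x-x^*\|\le\frac C\lambda\left(\sqrt{\frac{H\log(1/\nu)}{m}}+\varsigma\right).$$

In the last theorem, one draw of $A$ and $(\theta_i)$ serves all signals.

**Theorem 4.** *Let $CHS\le m\le n$. With probability at least $1-e^{-H}-e^{-cS}$, simultaneously for all $x^*\in\mathcal K$ and all admissible $\tilde b$,*
$$\|\hat x-x^*\|\le\frac C\lambda\left(\sqrt{\frac Hm}+H\min\Big\{\|x^*\|_\infty,\frac1{\sqrt m}\Big\}+\varsigma\right).$$

**Remark 1.** For $m\ge CHS$, Theorem 4 contains [1, Theorem 1], makes it uniform, and relaxes the $\ell_\infty$ bound from $1/(mH)$ to $1/\sqrt{mH}$. By Theorem 2(b), the middle term cannot be deleted.

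**Remark 2.** For $\varsigma=0$, [1, Theorem 1] states the Gaussian rate down to $m\asymp H$. Appendix B shows that this statement can fail when $m$ is close to $\log n$. The proof in [1] passes from coordinate directions to a general direction without accounting for the correlations between shifts of that direction. Under the hypotheses of [1] we have $\Gamma_1=O(1)$, so Theorem 1 gives a valid replacement with an extra factor $\sqrt{\Gamma_2}$. Our proofs use no result of [1].

## IV. Proofs of Main Results

### A. General Auxiliary Results

We pass from moments to tails using $\mathbb P(|X|>e\|X\|_{L_q})\le e^{-q}$.

**Lemma 2** ([21]). *If $g$ is a standard Gaussian vector, $f$ is locally Lipschitz and $q\ge1$, then $\|f(g)-\mathbb Ef(g)\|_{L_q}\lesssim\sqrt q\,\big\|\|\nabla f(g)\|\big\|_{L_q}$.*

Let $\Phi$ be a centered $\kappa$-Lipschitz vector function of $g$. Applying Lemma 2 with $q=2$ to each entry of $V^T\Phi$, and then to its norm, gives
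$$\big\|\|V^T\Phi\|\big\|_{L_q}\lesssim\kappa(\|V\|_{\rm F}+\sqrt q\|V\|).\tag{1}$$

**Lemma 3** ([22]). *If $\mathcal C\subseteq\mathbb R^n$ is closed and convex and $\mathbb P(\xi\in\mathcal C)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,\mathcal C)>4\sqrt t)\le2e^{-t}$.*

**Lemma 4** ([17]; see also [18]). *If $U$ has unit rows and $\|U\|^2\le p$, then its rows can be partitioned into $O(p)$ classes $I$ such that each $U_IU_I^T$ has spectrum in $[1/2,3/2]$.*

Indeed, [17, Corollary 1.5] gives $\lceil p\rceil$ classes whose Gram matrices have norm at most $4$. The paving theorem of [17], applied to their off-diagonal parts with ratio $1/6$, splits each into $O(1)$ classes as required.

**Lemma 5** ([19, Theorem 4.1] with [20, Theorem 3.1]). *Let $\mathcal T$ be a fixed set of at most $e^{8H}$ unit vectors and let $m\ge CHS$. With probability at least $1-e^{-2H}-e^{-cS}$,*
$$\tfrac12\sqrt m\le\|Av\|\le2\sqrt m\qquad(v\in\mathcal T).\tag{2}$$

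**Lemma 6** ([23]). *As $N\to\infty$, the probability that $\sup_{\omega\in\mathbb R}|\sum_{j<N}\xi_je^{\mathrm ij\omega}|^2\ge cN\log N$ tends to one.*

We also use Gaussian smoothing. If $\theta$ is a random function with $|\theta|\le1$, $\sigma\ge1/2$ and $f(s)=\mathbb E\theta(s+\sigma Z)$, then differentiating the Gaussian density gives
$$|f'|,|f''|\le C,\qquad \mathbb E[\theta(s+\sigma Z)Z]=\sigma f'(s).\tag{3}$$

**Definition 1.** A random vector $\Psi$ is *$\kappa$-regular* with respect to a standard Gaussian vector $g$ if, for all $q\ge1$, all vectors $a$ and all matrices $V$,
$$\|\langle\Psi,a\rangle\|_{L_q}\le\kappa\sqrt q\|a\|,\qquad \|\langle\Psi,Vg\rangle-\mathbb E\langle\Psi,Vg\rangle\|_{L_q}\le\kappa(\sqrt q\|V\|_{\rm F}+q\|V\|).$$

Regularity constants add under sums. A centered $\kappa$-Lipschitz function $\Phi$ of $g$ is $C\kappa$-regular. This follows from Lemma 2 and (1), since the gradient of $\langle\Phi,Vg\rangle$ has norm at most $\kappa\|Vg\|+\|V^T\Phi\|$.

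The next lemma replaces $\|V\|$ by a random quantity that can be controlled for many matrices at once.

**Lemma 7.** *Let $\Psi$ be $\kappa$-regular. For each $V$ and $q\ge1$ there is a random variable $R$ with $\|R\|_{L_q}\lesssim\sqrt q$ and*
$$|\langle\Psi,Vg\rangle-\mathbb E\langle\Psi,Vg\rangle|\le R\Big(\kappa\|V\|_{\rm F}+\min\{\kappa\|Vg\|,\|V^T\Psi\|\}\Big).$$

*Proof.* Write $V=V_1+V_2$, where $V_1=\Pi V=V\Pi'$ keeps the largest $\lceil q\rceil$ singular values, and $\Pi,\Pi'$ are the corresponding projections. Since $\|V_2\|\le\|V\|_{\rm F}/\sqrt q$, the centered form with matrix $V_2$ has $L_q$ norm at most $2\kappa\sqrt q\|V\|_{\rm F}$.

For $V_1$,
$$|\langle\Psi,V_1g\rangle|\le\min\{\|\Pi\Psi\|\,\|Vg\|,\ \|\Pi'g\|\,\|V^T\Psi\|\}.$$
Using $1/2$-nets of size at most $5^{\lceil q\rceil}$, both $\|\Pi\Psi\|/\kappa$ and $\|\Pi'g\|$ have $L_q$ norm $O(\sqrt q)$. Finally, $|\mathbb E\langle\Psi,V_1g\rangle|\le(\mathbb E\|\Pi\Psi\|^2)^{1/2}\|V\|_{\rm F}\lesssim\kappa\sqrt q\|V\|_{\rm F}$. ∎

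**Proposition 1.** *Let $z=Ug\in\mathbb R^m$, where $U$ has unit rows and $\|U\|^2\le p$.*

*(a) Let $\theta_i$ be independent random functions with values in $[-1,1]$, independent of $g$. Then $\Psi=(\theta_i(z_i)-\mathbb E\theta_i(z_i))_i$ is $C\sqrt p$-regular.*

*(b) Fix $a\in\mathbb R^m$ and $t\ge1$. With probability at least $1-Cme^{-t}$, at most $Cpt$ indices satisfy $|z_i+a_i|\le1/m$.*

*Proof.* First suppose that $\Sigma=UU^T$ has spectrum in $[1/2,3/2]$. Put $B=U^T\Sigma^{-1}/\sqrt2$, so that $\|B\|\le1$, and $B_0=(I-BB^T)^{1/2}$. We may realize $g=B_0g'+B\eta$ with independent standard Gaussian vectors $g',\eta$. Then $z=\zeta+\eta/\sqrt2$, where $\zeta=UB_0g'$.

Let $f_i(s)=\mathbb E\theta_i(s+Z/\sqrt2)$ and $\psi_i=\theta_i(z_i)-f_i(\zeta_i)$. By (3), $\Psi-\psi$ is a centered $C$-Lipschitz function of $(g',\eta)$. It is therefore $C$-regular with respect to $(g',\eta)$, and hence with respect to $g$.

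Given $g'$, the pairs $(\psi_i,\eta_i)$ are independent, and the $\psi_i$ are centered and bounded by $2$. Hoeffding's inequality gives the linear estimate for $\psi$. For the bilinear estimate, put $W=VB$ and write
$$\langle\psi,Vg\rangle=\langle\psi,VB_0g'\rangle+\sum_{i\ne j}W_{ij}\psi_i\eta_j+\sum_iW_{ii}\Big(\psi_i\eta_i-\frac{f_i'(\zeta_i)}{\sqrt2}\Big)+\sum_iW_{ii}\frac{f_i'(\zeta_i)}{\sqrt2}.$$
The first three terms have mean zero. We bound the four terms as follows.

- By conditional Hoeffding and (1), the first has $L_q$ norm $O(\sqrt q\|V\|_{\rm F}+q\|V\|)$.
- The second is four times the average of $\langle\psi_E,W\eta_{E^c}\rangle$ over all subsets $E$ of the indices, where a subscript sets the other entries to zero. Conditioning on $g'$ and $\eta_{E^c}$ gives the same bound.
- Given $g'$, the third is a sum of independent centered sub-Gaussian variables. Its $L_q$ norm is $O(\sqrt q\|V\|_{\rm F})$.
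- The fourth is $C\|V\|_{\rm F}$-Lipschitz in $g'$, so Lemma 2 applies.

Thus $\Psi$ is $C$-regular in this case.

For general $U$, use the partition in Lemma 4. Summing the linear estimates gives $C\sqrt q\sum_I\|a_I\|\lesssim\sqrt{pq}\|a\|$. Apply Lemma 7 on each class, with exponent $2q$ and the first term of the minimum. By Cauchy–Schwarz,
$$|\langle\Psi,Vg\rangle-\mathbb E\langle\Psi,Vg\rangle|\lesssim\Big(\sum_IR_I^2\Big)^{1/2}(\|V\|_{\rm F}+\|Vg\|).$$
The first factor has $L_{2q}$ norm $O(\sqrt{pq})$. Hölder's inequality and (1) prove (a).

For (b), consider one class and condition on its $g'$. The events $|z_i+a_i|\le1/m$ are independent, each with probability at most $2/m$. Their count $Y$ satisfies $\mathbb Ee^Y\le e^4$, so $\mathbb P(Y>t)\le e^{4-t}$. A union bound over the nonempty classes finishes the proof. ∎

### B. Proof of Lemma 1

For $u\in\mathbb R^n$, let $V_u(i,l)=u_{i+l}$ for $i\in\Omega$ and $l\in[n]$. Then $Av=V_{D_\xi v}\,g$ and $\|V_u\|_{\rm F}=\sqrt m\|u\|$. Extending $a\in\mathbb R^\Omega$ by zero, Parseval's identity gives
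$$\|V_u^Ta\|^2=\frac1n\sum_\omega|(Fu)_\omega|^2|(Fa)_\omega|^2,\qquad\|V_u\|\le\|Fu\|_\infty\le\|u\|_1.\tag{4}$$
If $P$ is the orthogonal projection onto a symmetric set of frequencies, then $V_uP=V_{Pu}$. For a unit vector $v$, Hoeffding's inequality gives
$$\mathbb P(|(FD_\xi v)_\omega|^2>p)\le4e^{-p/4}.\tag{5}$$

The following two lemmas are proved in Appendix A.

**Lemma 8.** *For a unit vector $x$ and $t\ge\log n$, with probability at least $1-2e^{-t}$,*
$$\|V_{D_\xi x}\|^2\lesssim1+t\min\{1,m\|x\|_\infty^2\}.$$

**Lemma 9.** *With probability at least $1-2n^{-2}$, every $D_\xi v$, $v\in\mathcal T$, can be written as $u+w$, with $u$ in a set $\mathcal U$ and*
$$\|w\|\le2,\qquad\|Fw\|_\infty\lesssim\log^2n.\tag{6}$$
*If $H<\log^3n$, then $\mathcal U=\{0\}$. Otherwise $\mathcal U$ consists of at most $\exp(2H/\log^2n)$ unit vectors. The decomposition depends only on $\xi$.*

**Overview of the proof.** Proposition 1 and Lemma 7 give the desired estimate with an extra factor $\log n$. We can afford this factor on the small set $\mathcal U$. For the remainders $w$, we condition on the frequencies at which $D_\xi x^*$ is large. Part (a) uses one threshold, and part (b) uses a geometric sequence of thresholds.

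Call an event *likely* if it fails with probability at most $\nu/100$. Each part uses fewer than $50$ such events. Set $t=10H$. A bound that fails with probability $O(e^{-t})$ for each $v$ is then likely to hold on all of $\mathcal T$.

**Useful high-probability events.** Let $y=D_\xi x^*$ and $z=V_yg$. By (5), it is likely that $\|Fy\|_\infty^2\lesssim\log n$. The conclusion of Lemma 9 is also likely.

Let $P^{(p)}$ project onto the frequencies with $|(Fy)_\omega|^2>p$, and let $\mu_p$ be their proportion. By (5),
$$\mathbb E\mu_p\le4e^{-p/4},\qquad\mathbb E\|P^{(p)}y\|^2\lesssim e^{-p/8}.\tag{7}$$
We fix $\xi$ in these events and in the further likely events for $\xi$ specified below. Expectations involving $g$ are conditional on $\xi$.

Let $\bar b=b$ in part (a) and $\bar b=b-\lambda z$ in part (b), and define the linear functional
$$X(u)=\langle\bar b,V_ug\rangle-\mathbb E\langle\bar b,V_ug\rangle .$$
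Since $\mathbb E\langle b,V_ug\rangle=m\lambda\langle y,u\rangle$, both parts ask for a bound on $X(D_\xi v)/m$.

**Reducing to the remainders.** By Proposition 1, $\bar b$ is $C\sqrt{\log n}$-regular. The linear estimate shows that $\|F\bar b\|_\infty\lesssim\sqrt m\log n$ is likely. Apply (4) and Lemma 7 with $q=3s$. For any fixed set of at most $e^s$ vectors, where $s\ge\log n$, it is then likely that all of them satisfy
$$|X(u)|\lesssim\sqrt{sm}\,\log n\,\|u\|.\tag{8}$$
This gives $|X(u)|\lesssim\sqrt{Hm}$ on $\mathcal U$. It remains to treat at most $e^{8H}$ fixed vectors $w$ satisfying (6).

**Conditioning on frequencies.** Let $P$ project onto a symmetric set of frequencies, with $\|Py\|^2\le1/2$. Write $g=Pg+(I-P)g'$, where $g'$ is standard Gaussian and independent of $Pg$. Put
$$\zeta=V_{Py}\,g,\qquad f(s)=\mathbb E\theta(s+\|y-Py\|Z),\qquad\Psi=b-f(\zeta).$$
Then $z=\zeta+V_{y-Py}\,g'$ and $\mathbb E[b\mid Pg]=f(\zeta)$. Given $Pg$, Proposition 1 shows that $\Psi$ is $C\|V_{y-Py}\|$-regular with respect to $g'$. By (3),
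$$\mathbb E[\langle\Psi,V_ug\rangle\mid Pg]=\langle y-Py,u\rangle\sum_if'(\zeta_i).\tag{9}$$
Moreover, $\mathbb Ef(\zeta_i)=0$ and $\mathbb Ef'(\zeta_i)=\lambda$. Since $f$ and $f'$ are $C$-Lipschitz,
$$\mathbb Ef(\zeta_i)^2+\mathbb E(f'(\zeta_i)-\lambda)^2\lesssim\|Py\|^2,\qquad\Big\|\sum_i(f'(\zeta_i)-\lambda)\Big\|_{L_q}\lesssim\sqrt{qm\log n}.\tag{10}$$

**Proof of part (a).** If $\Gamma_1<\ell$, take $P=0$. By Lemma 8, $\|V_y\|^2\lesssim\Gamma_1$ is likely. Otherwise take $P=P^{(p)}$ with $p=28\ell$. By (7), $\mu_p\le\nu/\log^6n$ is likely. In both cases,
$$\|V_{y-Py}\|^2\lesssim\Gamma_1,\qquad\|Py\|^2\lesssim\frac{\nu}{\log^5n},\qquad\|Pw\|\lesssim\frac1{\log n}.$$
By (8), $|X(Pw)|\lesssim\sqrt{Hm}$ is likely for all $w$. For $w'=w-Pw$, equation (9) gives
$$X(w')=X_0(w')+\langle f(\zeta),V_{w'}g'\rangle+\langle y,w'\rangle\sum_i(f'(\zeta_i)-\lambda),$$
where $X_0(w')$ is $\langle\Psi,V_{w'}g'\rangle$ minus its conditional mean given $Pg$.

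The last two terms vanish when $P=0$. Otherwise $\Gamma_1=\ell$, and we bound them using (10).

- It is likely that $\|f(\zeta)\|^2\lesssim m/\log^5n$. Given $Pg$, the second term is then Gaussian with variance at most $\|Fw\|_\infty^2\|f(\zeta)\|^2\lesssim m$. It is thus likely to be $O(\sqrt{Hm})$ for all $w$.
- The sum in the third term does not depend on $w$. It is likely to be $O(\sqrt{m\log n\log(1/\nu)})$, which is $O(\sqrt{\Gamma_1Hm})$.

We bound $X_0$ in two ways. First, conditional regularity with $q=t$ shows that it is likely that, for all $w$,
$$|X_0(w')|\lesssim\sqrt{\Gamma_1}\,(\sqrt{Hm}+H\log^2n).\tag{11}$$

Second, (4) and Hölder's inequality give
$$\|V_{w'}^T\Psi\|^2\le4\Big(\|Fw\|_\infty^2\cdot\frac1n\sum_\omega|(F\Psi)_\omega|^{2\ell}\Big)^{1/\ell}.$$
The average over $\omega$ does not depend on $w$, and regularity bounds its expectation by $(C\Gamma_1m\ell)^\ell$. Also $(\log^4n/\nu)^{1/\ell}\le e^4$. By Markov's inequality, $\|V_{w'}^T\Psi\|^2\lesssim\Gamma_1m\ell$ is therefore likely for all $w$ at once. Lemma 7, applied conditionally with $q=t$, shows that it is likely that, for all $w$,
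$$|X_0(w')|\lesssim\sqrt{\Gamma_1\ell Hm}.\tag{12}$$
The smaller of (11) and (12) is $O(\sqrt{\Gamma_1\Gamma_2Hm})$. This proves (a).

**Proof of part (b).** Let $p_j=C_04^j\log(1/\nu)$ and $P_j=P^{(p_j)}$. For a large absolute constant $C_0$, (7) and a union bound make it likely that $\|P_jy\|\le p_j^{-2}$ for all $j\ge0$. Let $J$ be the first index with $P_J=0$. Then $J\lesssim\log\log n$, and $p_j\lesssim\log n$ for $j<J$.

Let $\zeta^j,f_j$ be the objects associated with $P_j$, and put
$$h_j(s)=f_j(s)-\lambda s,\qquad\bar b^j=\mathbb E[\bar b\mid P_jg]=h_j(\zeta^j),\qquad Y_j=\sum_ih_j'(\zeta_i^j).$$
Since $\bar b^J=0$,
$$X(w)=Q+\sum_{j<J}Q_j,\qquad Q=\langle\bar b-\bar b^0,V_wg\rangle,\qquad Q_j=\langle\bar b^j-\bar b^{j+1},V_wg\rangle .$$

Gaussian integration by parts gives the conditional means
$$\mathbb E[Q\mid P_0g]=\langle y-P_0y,w\rangle Y_0,\qquad\mathbb E[Q_j\mid P_{j+1}g]=\langle(P_j-P_{j+1})y,w\rangle Y_{j+1}.$$
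For every $w$, their absolute values sum to at most $2|Y_0|+2\sum_{j<J}p_j^{-2}|Y_{j+1}|$. By (10), this is likely to be $O(\sqrt{Hm\log(1/\nu)})$.

Given $P_0g$, the vector $\bar b-\bar b^0$ is $C\sqrt{p_0}$-regular with respect to $g'$. Write $V_wg=V_{w-P_0w}\,g'+V_{P_0w}\,g$. The two estimates in Definition 1, together with (1), give
$$\|Q-\mathbb E[Q\mid P_0g]\|_{L_t}\lesssim\sqrt{p_0t}\,(\sqrt m+\sqrt t\log^2n)\lesssim\sqrt{p_0tm}.\tag{13}$$

Next, $\|V_{(P_j-P_{j+1})y}\|\le2\sqrt{p_j}$. We differentiate $Q_j$ in the variables $(I-P_{j+1})g$ and truncate the entries of $V_wg$ at level $p_j$. The gradient has norm at most
$$\|V_w^T(\bar b^j-\bar b^{j+1})\|+2p_j^{3/2}\|h_j'(\zeta^j)\|+C\sqrt{p_j}\,\big\|(|V_wg|-p_j)_+\big\|.$$
Each term is $O(\log^{5/2}n)$-Lipschitz in $g$. Each also has mean $O(\sqrt{m/p_j})$, for the following reasons.

- By (10), $\mathbb E\|h_j'(\zeta^j)\|^2\lesssim mp_j^{-4}$. This handles the second term.
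- For the first, apply Lemma 2 with $q=2$ to each entry, conditionally on $P_{j+1}g$, and sum. The second moment is $O(p_j\|w\|^2\,\mathbb E\|h_j'(\zeta^j)\|^2)$.
- For the third, the entries of $V_wg$ are centered Gaussians with variance at most $4$.

We use Lemma 2 to bound the $L_t$ norms of these three terms, and then apply it conditionally to $Q_j$. This gives
$$\|Q_j-\mathbb E[Q_j\mid P_{j+1}g]\|_{L_t}\lesssim\sqrt t\Big(\sqrt{m/p_j}+\sqrt t\log^{5/2}n\Big).$$
The sum over $j<J$ is $O(\sqrt{tm})$ because $m\ge H\log^6n$. Combining this with (13) and taking a union bound over $w$ proves (b). ∎

### C. Proofs of Theorems 1, 3 and 4

Choose an $n^{-3}$-net $\mathcal N\subseteq\mathcal K$ with $|\mathcal N|\le(1+2Lrn^3)^k\le e^{4H}$. Let $\mathcal T$ consist of the normalized differences of distinct net points. We work on the event $\|g\|\le2\sqrt n$, which fails with probability at most $e^{-n/2}$. On this event, $\|A\|\le2\sqrt{mn}$.

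Suppose that a linear functional $\mathcal L$ satisfies $|\mathcal L|\le\alpha$ on $\mathcal T$ and has norm $O(n^2\alpha)$. Approximating both points from the net gives
$$|\mathcal L(x'-x)|\lesssim\alpha(\|x'-x\|+1/n)\qquad(x,x'\in\mathcal K).\tag{14}$$

**Lemma 10.** *Let $x\in\mathcal K$, $b\in\{\pm1\}^m$, $\|\tilde b-b\|\le\varsigma\sqrt m$ and $\epsilon\ge n^{-1/2}$. Suppose that $|\frac1m\langle b,Av\rangle-\lambda\langle x,v\rangle|\le\epsilon$ on $\mathcal T$, and that (2) holds if $\varsigma>0$. Then every $x'\in\mathcal K$, with $d=\|x'-x\|$, satisfies*
$$\tfrac1m\langle\tilde b,A(x'-x)\rangle\le-\tfrac\lambda2d^2+C(\epsilon+\varsigma)(d+1/n).\tag{15}$$
*In particular, $\|\hat x-x\|\lesssim(\epsilon+\varsigma)/\lambda$.*

*Proof.* Apply (14) to $\mathcal L(u)=\frac1m\langle\tilde b,Au\rangle-\lambda\langle x,u\rangle$ with $\alpha=\epsilon+2\varsigma$, and use $\langle x,x'-x\rangle=-d^2/2$. For $x'=\hat x$, the left side of (15) is nonnegative. Hence either $d\le1/n$ or $d\lesssim(\epsilon+\varsigma)/\lambda$. ∎

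*Proof of Theorem 1.* Combine Lemmas 1(a) and 10, using Lemma 5 when $\varsigma>0$. The failure probabilities sum to at most $\nu$. ∎

*Proof of Theorem 3.* Since $m\ge H\log^6n\ge CHS$, both (2) and the conclusion of Lemma 1(b) hold with probability at least $1-\nu$, together with $\|g\|\le 2\sqrt n$. Thus (14) applies to $\mathcal L(u)=\frac1m\langle\tilde b-\lambda Ax^*,Au\rangle$ with $\alpha=C\sqrt{H\log(1/\nu)/m}+2\varsigma$.

Let $d=\|\check x-x^*\|$, and assume $d\ge1/n$, as otherwise there is nothing to prove. By (2) and the net approximation, $\|A(\check x-x^*)\|\ge d\sqrt m/4$. Optimality of $\check x$ gives
$$\frac{\lambda d^2}{16}\le\frac\lambda m\|A(\check x-x^*)\|^2\le2\mathcal L(\check x-x^*)\lesssim\alpha d.\qquad∎$$

*Proof of Theorem 4.* Let $b(x)$ denote the observations of $x$. Put $t=20H$ and $p(x)=C(1+H\min\{1,m\|x\|_\infty^2\})$. By union bounds, with the stated probability, (2) holds together with the following for all $x\in\mathcal N$ and $v\in\mathcal T$.

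- By Lemma 8, $\|V_{D_\xi x}\|^2\le p(x)$.
- By Proposition 1(a) and Lemma 7, conditionally on $\xi$,
$$|\langle b(x),Av\rangle-m\lambda\langle x,v\rangle|\lesssim\sqrt{p(x)H}\,(\sqrt m+\|Av\|)\lesssim\sqrt{p(x)Hm}.$$
- By Proposition 1(b), conditionally on $\xi$ and the noise, at most $Cp(x)H$ indices satisfy $|(Ax)_i+e_i|\le1/m$.

Given $x^*$, choose $x\in\mathcal N$ within distance $n^{-3}$. Then $\|x\|_\infty\le2\|x^*\|_\infty$ and $\|A(x^*-x)\|_\infty\le2n^{-5/2}<1/m$. Hence $b(x^*)$ and $b(x)$ differ in at most $Cp(x)H$ entries.

Consequently $\tilde b$ is a corruption of $b(x)$ at level $\varsigma+C\sqrt{p(x)H/m}$. Applying Lemma 10 to $x$ completes the proof. ∎

### D. Proof of Theorem 2

The signal will be supported on about $\log n$ coordinates. After the sign flips, its squared Fourier transform has a peak of height about $\log\log n$. The model will contain many directions aligned with that peak.

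**Test directions.** Let $N=\lceil\log n\rceil$. In this step we assume only that $2N\le m\le n^{9/10}/k$ and that $x^*$ is supported in $[0,n/8)$.

A *window* is a set $j+[2N]$, where $j=\lceil n/4\rceil+2ms$ and $0\le s<\lfloor n/(4m)\rfloor$. Divide the windows into at most $k$ groups, each containing at least $n^{1/20}$ windows. For a group $a$, let $\mathcal V_a$ be the union, over its windows, of $1/2$-nets of the unit vectors supported there. We can arrange $|\mathcal V_a|\le n5^{2N}\le n^5$.

Let $u$ be a unit vector supported in $[2N]$ and determined by $(\xi,b)$. We claim that, given $(\xi,b)$, with probability $1-o(1)$ every group has a vector $v_a\in\mathcal V_a$ with
$$\langle b,Av_a\rangle\ge c\sqrt{\log n}\,\|V_u^Tb\|.\tag{16}$$

To see this, let $u^{(j)}$ be the shift of $u$ to the window starting at $j$. Given $\xi$, the vector $b$ depends only on $g_l$ with $-m<l<n/8$. The vector $AD_\xi u^{(j)}$ depends only on $g_l$ with $j-m<l<j+2N$. All these index sets are disjoint modulo $n$. Hence the variables $\langle b,AD_\xi u^{(j)}\rangle$ are conditionally i.i.d. $\mathcal N(0,\|V_u^Tb\|^2)$.

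In each group, their maximum is at least $\sqrt{(\log n)/20}\,\|V_u^Tb\|$, except with probability $\exp(-n^{1/60})$. Passing to the net loses at most a factor $2$. This proves (16).

**The model.** Use $k-1$ groups. For $1\le a<k$, let $\gamma_a$ be a path that runs along segments from $0$ to each point of $\mathcal V_a$ and back. Let $\gamma_0$ be a path on the unit sphere of $\mathbb R^{[N]}$ that visits all of $N^{-1/2}\{\pm1\}^N$.

Each path can be chosen with length at most $2n^5$. Traverse it at constant speed on $[0,k^{-1/2}]$, and extend it by its endpoint values. Define $G(s_0,\dots,s_{k-1})$ by normalizing
$$\gamma_0(s_0)+(k-1)^{-1/2}\sum_{a=1}^{k-1}\gamma_a(s_a).$$
The summands have disjoint supports, and the sum has norm at least one. Hence $G$ has Lipschitz constant at most $2n^5\sqrt k\le n^6$.

**Quantization preserves the peak.** Fix $\xi$ and $x^*\in N^{-1/2}\{\pm1\}^N$. With $y=D_\xi x^*$ and $z=V_yg$, put
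$$M=\sup_{\omega\in\mathbb R}\Big|\sum_{j<N}y_je^{\mathrm ij\omega}\Big|^2\ge1 .$$
At a maximizing $\omega$, expand $(2N)^{-1/2}\sum_{j<2N}e^{\mathrm ij\omega}z_j$ in the variables $g_l$. The coefficients for $-N\le l\le0$ all have squared modulus $M/(2N)$. So the covariance matrix of $(z_j)_{j<2N}$ has a real unit eigenvector $u$ with eigenvalue at least $M/2$.

The variables $Y_s=\sum_{j<2N}u_jb_{j+s}$, for $0\le s\le m-2N$, are identically distributed entries of $V_u^Tb$. Since $b_i-\lambda z_i$ is uncorrelated with every entry of $z$,
$$\varrho:=\mathbb EY_s^2\ge\lambda^2M/2=M/\pi .$$
Also $Y_s^2\le2N$, and $Y_s,Y_{s'}$ are independent when $|s-s'|\ge3N$. Thus $\sum_sY_s^2$ has mean at least $m\varrho/2$ and variance at most $12mN^2\varrho$. As $N^2/m\to0$, Chebyshev's inequality gives
$$\|V_u^Tb\|^2\ge cMm\tag{17}$$
with probability $1-o(1)$.

**Bounding the error from below.** Suppose that $M\ge c\ell$, and put $\epsilon=\sqrt{\ell H/m}\le1$. With conditional probability at least $4/5$, we have (16), (17) and $\langle b,Ax^*\rangle=\|z\|_1\le10m$.

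On this event, the unit vector $v=(k-1)^{-1/2}\sum_av_a$ satisfies $\langle b,Av\rangle\ge c_1m\epsilon$, where we may take $c_1\le1$. For $s\in[0,1]$, the point $x'=(x^*+sv)/\sqrt{1+s^2}$ belongs to $\mathcal K$, and
$$\tfrac1m\langle b,A(x'-x^*)\rangle\ge c_1s\epsilon/\sqrt2-5s^2 .$$
Taking $s=c_1\epsilon/15$ shows that every maximizer satisfies $\frac1m\langle b,A(\hat x-x^*)\rangle\ge c\epsilon^2$.

If the event in Lemma 1(a) also holds and $\|g\|\le2\sqrt n$, then (15) bounds the same quantity by $C\epsilon(\|\hat x-x^*\|+1/n)$. Since $\epsilon\ge n^{-1/2}$, it follows that $\|\hat x-x^*\|\ge c\epsilon$.

**Proof of part (a).** Take $x^*=N^{-1/2}\mathbf 1_{[N]}$. We show that $\mathbb P(M\ge c\ell)\ge4\nu$. For $\nu\ge1/\log n$, this follows from Lemma 6, since $\ell\le2\log\log n$.

For smaller $\nu$, we have $\ell\le2\log(1/\nu)$. Split $[N]$ into $d=\lfloor\frac16\log(1/\nu)\rfloor$ blocks, each of size at least $N/(2d)$. By the Paley–Zygmund inequality and symmetry, the sum of the signs in a block is at least half the square root of its size with probability at least $3/32$. This happens in all blocks with probability at least $e^{-3d}\ge\sqrt\nu\ge4\nu$, and then $M\ge d/8$.

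The lower bound therefore holds with probability at least $4\nu\cdot\frac45-\frac\nu2-e^{-n/2}\ge\nu$.

**Proof of part (b).** Set $\nu=1/n$. Since $2^N=o(n)$, the conclusion of Lemma 1(a) holds for all the signals in $N^{-1/2}\{\pm1\}^N$ with probability $1-o(1)$. Choose $x^*=N^{-1/2}D_\xi\mathbf 1_{[N]}$. Then $M=N\ge\ell/2$, and the preceding argument applies with probability at least $4/5-o(1)$. ∎

## V. Conclusion and Future Work

Recovery with a randomly signed partial Gaussian circulant matrix does not require an $\ell_\infty$ bound on the signal. With polylogarithmic oversampling and at constant confidence, the correlation decoder loses a factor of order $\log\log n$ in worst-case squared error, and least squares loses only a constant.

We have not determined whether $\Gamma_1\Gamma_2$ is the correct factor when $m<H\log^4n$. Our uniform bound for arbitrary signals is $H/\sqrt m$, which Theorem 2(b) shows to be sharp only when $k$ is bounded. Our analysis also needs the column sign flips and assumes that a global optimizer is found.

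## Appendix A. Proofs of Lemmas 8 and 9

*Proof of Lemma 8.* Put $y=D_\xi x$, $V=V_y$ and $\rho=\|x\|_\infty$. Let $E_j$ be the matrix $V_u$ for the $j$th standard basis vector $u$. Then $V=\sum_j\xi_jx_jE_j$ and $E_jE_j^T=I$. For an independent copy $V'$, decoupling [19, Theorem 2.4] gives
$$\mathbb E\|VV^T-I\|\le4\,\mathbb E\|VV'^T\|.$$

We have $VV'^T=\sum_j\xi_j'x_jB_j$, where $B_j=VE_j^T$ has entries $y_{i+j-i'}$ for $i,i'\in\Omega$. Summing over $j$ and using the symmetry of the cyclic autocorrelation of $y$,
$$\sum_jB_jB_j^T=\sum_jB_j^TB_j=mVV^T .$$
The matrix Khintchine inequality [24, Theorem 4.1.1] bounds the expected norm of an $m\times m$ Rademacher series $\sum_j\xi'_jM_j$ by $\sqrt{2\sigma^2\log(2m)}$, where $\sigma^2=\max\{\|\sum M_jM_j^T\|,\|\sum M_j^TM_j\|\}$. Here $\sigma^2\le m\rho^2\|V\|^2$. Therefore
$$\mathbb E\|V\|^2\le1+C\rho\sqrt{m\log n}\,(\mathbb E\|V\|^2)^{1/2}.$$
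By (4) and (5), we also have $\mathbb E\|V\|^2\lesssim\log n$. Together, these give $\mathbb E\|V\|^2\lesssim1+\min\{1,m\rho^2\}\log n$.

Apply Lemma 3 to the convex set $\{a:\|V_{D_ax}\|\le2\mathbb E\|V\|\}$. The result follows because, for any $\Delta\in\mathbb R^n$,
$$\|V_{D_\Delta x}\|\le\min\{\|D_\Delta x\|_1,\sqrt m\|D_\Delta x\|\}\le\|\Delta\|\min\{1,\rho\sqrt m\}.\qquad∎$$

*Proof of Lemma 9.* For $v\in\mathcal T$, the convex set $\{a:\|FD_av\|_\infty\le C\sqrt{\log n}\}$ contains $\xi$ with probability at least $1/2$, by (5). Apply Lemma 3 with $t=10H$ and take a union bound. With the stated probability, every $v\in\mathcal T$ satisfies
$$D_\xi v=v'+v'',\qquad\|Fv'\|_\infty\lesssim\sqrt{\log n},\qquad\|v''\|_1\le R:=4\sqrt{10H}.$$
If $H<\log^3n$, this already gives (6) with $w=D_\xi v$.

Otherwise let $d=\lfloor H/\log^3n\rfloor$. The vector $v''$ is the mean of a random vector whose values are $0$ and $\pm R$ times standard basis vectors. By Hoeffding's inequality and a union bound over frequencies, some average $\bar v$ of $d$ such values satisfies
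$$\|F(v''-\bar v)\|_\infty\lesssim R\sqrt{(\log n)/d}\lesssim\log^2n .$$
There are at most $(2n+1)^d\le\exp(2H/\log^2n)$ possible averages. Group the vectors $D_\xi v$ according to $\bar v$, and let $\mathcal U$ contain one vector from each group. The difference of two vectors in the same group satisfies (6). ∎

## Appendix B. The Factor $\Gamma_2$ Cannot Be Omitted

**Proposition 2.** *Let $k=r=1$, $L=n^6$, $\theta=\operatorname{sign}$, $\varsigma=0$, $m=\lfloor\log n\,(\log\log n)^{1/3}\rfloor$ and $\Omega=[m]$. There are an $L$-Lipschitz model and $x^*\in\mathcal K$ with $\|x^*\|_\infty=m^{-2}$ such that $\|\hat x-x^*\|^2=2-\sqrt2$ with probability $1-o(1)$.*

These parameters satisfy the hypotheses of [1, Theorem 1] with $\delta=1/n$, and the error bound stated there tends to zero.

*Proof.* Let $x^*$ equal $m^{-2}$ at the coordinates $0,m,\dots,(m^4-1)m$ and vanish elsewhere. Use the windows of Section IV-D as a single group, and define $G(s)$ by normalizing $x^*+\gamma_1(s)$. The rows of $V_{D_\xi x^*}$ have disjoint supports, so $b$ is a Rademacher vector. By Lemma 6, with probability $1-o(1)$ some $\omega$ satisfies $|\sum_ib_ie^{\mathrm ii\omega}|^2\ge cm\log m$.

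Take $u_j=(2N)^{-1/2}e^{\mathrm ij\omega}$ for $j<2N$. The vector $V_u^Tb$ is supported on the at most $2m$ indices $-m<l<2N$, and
$$\sum_le^{-\mathrm il\omega}(V_u^Tb)_l=\sqrt{2N}\sum_ib_ie^{\mathrm ii\omega}.$$
Cauchy–Schwarz gives $\|V_u^Tb\|^2\ge cN\log m$. The normalized real or imaginary part of $u$ satisfies the same bound. By (16) and the law of large numbers, with probability $1-o(1)$,
$$\beta:=\max_{v\in\mathcal V_1}\langle b,Av\rangle\ge c\log n\sqrt{\log\log n}>m\ge\alpha:=\langle b,Ax^*\rangle .$$

The range of $G$ consists of the points $(x^*+sv)/\sqrt{1+s^2}$ with $v\in\mathcal V_1$ and $s\in[0,1]$. For a given $s$, the largest objective value is $(\alpha+s\beta)/\sqrt{1+s^2}$, which is strictly increasing on $[0,1]$. Every maximizer therefore has $s=1$, and its squared error is $2-\sqrt2$. ∎
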